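\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Skew Howe duality and the $(q,t)$-Krawtchouk ensemble:\\
quasi-periodic bulk limit and Gaussian fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal specialization of skew Howe duality defines the $q$-Krawtchouk ensemble of Young diagrams in the $n\times k$ rectangle. Nazarov, Nikitin and Sarafannikov found its bulk limit and its Gaussian fluctuations when $1-q$ is of order $1/n$. We go beyond this scaling, and we do so for the Macdonald deformation of the measure, with parameters $q$ and $t=q^\theta$ in $(0,1)$. For fixed $q,t$, the local statistics in the bulk are exponentially close to a member of a circle of mutually singular point processes. The shift rotates this circle by $1/(1+\theta)$, so the processes are periodic for rational $\theta$ and quasi-periodic, with no period, for irrational $\theta$. For fixed $\theta$, $k/n\to c\in(0,\infty)$ and $q$ bounded away from $0$, we prove central limit theorems for $C^1$ linear statistics at every rate of $1-q$. The variance is of $H^{1/2}$ type if $n(1-q)$ and the fugacity converge. It is of $H^1$ type if $n(1-q)\to\infty$, provided that the line along which the diagram fluctuates meets the rectangle, has a limiting position, and $\Var|\lambda|\to\infty$.
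\end{abstract}

\section*{Introduction and main results}

Skew Howe duality \cite{Howe} splits the exterior algebra of $\mathbb{C}^n\otimes\mathbb{C}^k$ into irreducible $GL_n\times GL_k$ modules, one for each Young diagram in the $n\times k$ rectangle. On the level of characters it is the dual Cauchy identity, and each positive specialization of this identity gives a random diagram \cite{NPS}. Nazarov, Nikitin and Sarafannikov \cite{NNS} proved three theorems on the principal specialization. The measure is a $q$-Krawtchouk polynomial ensemble. For $q=1-\gamma/n$ its bulk limit is the discrete sine process, and in the same scaling its $C^1$ linear statistics are asymptotically Gaussian.

Betea, Nazarov, Nikitin and Scrimshaw \cite{BNNS} extended the local results to piecewise smooth specializations. Constant $q$ lies outside their assumptions; in that case they found a linear limit shape and conjectured the behavior at the corner. Nikitin \cite{Nik} has since obtained the edge limit for constant $q$. For the related $q$-Racah ensemble with constant $q$, Knizel and Petrov \cite{KP} conjectured a bulk limit of period two. All these ensembles are determinantal.

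The dual Cauchy identity also holds for Macdonald polynomials \cite[VI (5.4)]{Mac}. For $q,t\in(0,1)$ and a fugacity $\alpha>0$ it gives the probability measure
\begin{equation}\label{eq:mu}
\mu_{n,k}(\lambda)=\frac{P_\lambda(1,t,\dots,t^{n-1};q,t)\,P_{\lambda'}(\alpha,\alpha q,\dots,\alpha q^{k-1};t,q)}{\prod_{i=1}^n\prod_{j=1}^k(1+\xi(i,j))},
\qquad \xi(i,j)=\alpha t^{i-1}q^{j-1}.
\end{equation}
The two measures of \cite{NNS} correspond to $t=q$ with $\alpha=q^{1-k}$ and with $\alpha=1$. The case $q>1$ reduces to $q<1$ by reversing the order of the variables, which only changes $\alpha$. We write
\[
q=e^{-\eps},\qquad t=q^\theta,\qquad \ell_i=\lambda_i-\theta(i-1),\qquad w_i=q^{\ell_i}.
\]
For a box $b=(i,j)$ we put $\xi_b=\xi(i,j)$ and denote by $\one_b$ the indicator of $b\in\lambda$. Rescaling $\alpha$ in \eqref{eq:mu} shows that $|\lambda|$ is distributed as a sum of independent Bernoulli variables with means $p_b=\xi_b/(1+\xi_b)$. In particular
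\[
\sigma^2:=\Var|\lambda|=\sum_b p_b(1-p_b).
\]
The line $\xi(i,j)=1$ in the real $(i,j)$-plane will be called the \emph{Fermi line}.

\begin{Th}[$(q,t)$-Krawtchouk ensemble]\label{th:ens}
For all $q,t\in(0,1)$ and $\alpha>0$,
\begin{equation}\label{eq:prod}
\mu_{n,k}(\lambda)\propto\prod_{i<r}\Big(1-\frac{w_i}{w_r}\Big)\frac{(qw_i/tw_r;q)_\infty}{(tw_i/w_r;q)_\infty}
\prod_{i=1}^n(\alpha t^{i-1})^{\lambda_i}q^{\binom{\lambda_i}{2}}(q^{k+1}/w_i;q)_\infty(qt^{n-1}w_i;q)_\infty .
\end{equation}
This measure is positively associated: any two functions of $\lambda$ that increase under inclusion have nonnegative covariance. Consequently, for all real numbers $g_b$,
\begin{equation}\label{eq:var}
\Var\sum_b g_b\one_b\le\sigma^2\max_b g_b^2 .
\end{equation}
\end{Th}

For $t=q$ and $a_i=\lambda_i+n-i$, formula \eqref{eq:prod} is proportional to $\prod_{i<r}(q^{-a_i}-q^{-a_r})^2\prod_iW(a_i)$, where
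$W(a)=\alpha^aq^{\binom a2+a(n-1)}/\big((q;q)_a(q;q)_{n+k-1-a}\big)$.
This is Theorem 1 of \cite{NNS}. The product formula follows directly from Macdonald's evaluation formula. The association is what replaces the correlation kernel in our proofs.

We turn to the local behavior for fixed $q$ and $t$. Extend $\xi$ to $\Z^2$ by the same formula. A \emph{diagram in $\Z^2$} is a set that contains $(i-1,j)$ and $(i,j-1)$ whenever it contains $(i,j)$. The particle configuration of a diagram is the $0$--$1$ sequence $\eta$ with $\eta_u=1$ if and only if $u=\lambda_i-i$ for some $i$. Put
\[
K=\frac{8}{(1-q)(1-t)},\qquad \rho=\frac1{1+\theta},\qquad \alpha=(qt)^{1-\omega}.
\]
The last equation defines the \emph{phase} $\omega\in\R$.

\begin{Th}[Bulk limit]\label{th:local}
Let $q,t\in(0,1)$. For every $\alpha>0$ there is a probability measure $\PP_\alpha$ on diagrams in $\Z^2$ such that, for all $n,k$ and every set $S$ of boxes of the $n\times k$ rectangle, the total variation distance between the laws of $\lambda\cap S$ under $\mu_{n,k}$ and under $\PP_\alpha$ is at most
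\begin{equation}\label{eq:tv}
K\sum_{(i,j)\in S}\Big(\xi(n+1,j)+\xi(i,k+1)+\xi(0,j)^{-1}+\xi(i,0)^{-1}\Big).
\end{equation}
The law $\QQ_\omega$ of $\eta$ under $\PP_\alpha$ has the following properties.
\begin{enumerate}
\item[(i)] Let $r\ge1$, and suppose that the Fermi line meets each diagonal $j-i=u$, $u_0\le u\le u_0+r$, inside $[d,n-d]\times[d,k-d]$. Then the laws of $(\eta_u)_{u_0\le u<u_0+r}$ under $\mu_{n,k}$ and under $\QQ_\omega$ are at total variation distance at most $Cre^{-d/C}$, where $C$ depends only on $q,t$.
\item[(ii)] $\QQ_\omega$ is a weakly continuous function of $\omega\in\R/\Z$. If $\eta$ has law $\QQ_\omega$, then $(\eta_{u+1})_{u\in\Z}$ has law $\QQ_{\omega-\rho}$.
\item[(iii)] The measures $\QQ_\omega$, $\omega\in\R/\Z$, are pairwise mutually singular. Hence $\QQ_\omega$ is invariant under the shift by $u$ if and only if $u\rho\in\Z$.
\item[(iv)] The number of particles in an interval of length $L$ differs from $\rho L$ by a random variable with exponential tails, uniformly in the interval.
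\end{enumerate}
\end{Th}

Thus the period is two for $t=q$, as in the conjecture of \cite{KP}, and three for $t=q^2$. For irrational $\theta$ the correlation functions are quasi-periodic and the process has no period. The constant in \eqref{eq:tv} is explicit, so for fixed $\theta$ the bound also applies as $q\to1$, provided that $n(1-q)/\log n\to\infty$. Theorem~\ref{th:local} complements the sine kernel theorem of \cite{NNS} and does not contain it.

Our last theorem concerns the linear statistics $X_f=\sum_{i=1}^nf(\ell_i/n)$. We need two intervals. For $\gamma\ge0$ let $\zeta(y)=(1-e^{-\gamma y})/\gamma$, with $\zeta(y)=y$ if $\gamma=0$. Given $a,c>0$, let $[s_0-2r_0,s_0+2r_0]$ be the set where the quadratic polynomial
\begin{equation}\label{eq:disc}
\mathcal D(s)=\big((1+a)s-a\zeta(c-\theta)\big)^2+4a\,\zeta(-\theta)\zeta(c)(1-\gamma s)
\end{equation}
is nonpositive. We check below that this is a nondegenerate subinterval of $[\zeta(-\theta),\zeta(c)]$. For $0\le\beta\le\theta+c$ let
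\begin{equation}\label{eq:I}
I=\{y:\ |y|\le\beta,\ \ |y-c+\theta|\le\theta+c-\beta\}.
\end{equation}
This is the part of the Fermi line inside the rectangle, measured in the coordinate $(j-\theta i)/n$. It is a single point if $\beta\in\{0,\theta+c\}$.

\begin{Th}[Central limit theorem]\label{th:clt}
Fix $\theta>0$ and a real $f\in C^1(\R)$. Let $n\to\infty$ and $k/n\to c\in(0,\infty)$, with $q$ and $\alpha$ depending on $n$.
\begin{enumerate}
\item[(a)] Suppose that $n\eps\to\gamma\in[0,\infty)$ and $\alpha\to\alpha_\infty\in(0,\infty)$. Put $a=\alpha_\infty e^{-\gamma\theta}$. Then, in distribution,
\[
X_f-\E X_f\to\mathcal N\Big(0,\frac1\theta\sum_{l\ge1}l\,\widehat f_l^{\,2}\Big),\qquad
\widehat f_l=\frac1{2\pi}\int_0^{2\pi}f\big(\zeta^{-1}(s_0+2r_0\cos\varphi)\big)\cos l\varphi\,d\varphi .
\]
\item[(b)] Suppose that $n\eps\to\infty$, that $\eps$ is bounded, and that $\log\alpha/(n\eps)\to\beta$. Suppose also that $\xi(n,k)\le1\le\xi(1,1)$ and $\sigma\to\infty$; these two conditions hold automatically for large $n$ if $0<\beta<\theta+c$. Then, in distribution,
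\[
\frac n\sigma\,(X_f-\E X_f)\to\mathcal N\Big(0,\frac1{|I|}\int_If'(y)^2\,dy\Big).
\]
If $I=\{y_0\}$, the variance is to be read as $f'(y_0)^2$.
\end{enumerate}
\end{Th}

For $t=q$, part (a) is Theorem 3 of \cite{NNS}, which was derived there from the theorem of Breuer and Duits \cite{BD}. (The sum $\sum l\widehat f_l^{\,2}$ is invariant under M\"obius changes of the variable, so $\zeta$ may be replaced by $e^{\pm\gamma y}$.) For general $\theta$, Gaussian limits of this type are known for discrete log-gases with analytic test functions, under regularity assumptions on the equilibrium measure \cite{BGG,DK,BoGG}. What part (a) adds for our model is the class $C^1$, with no such assumptions. Part (b) is the main content of the theorem. It allows $n(1-q)$ to grow arbitrarily slowly, and it includes constant $q$. The fluctuations of the boundary of the diagram become white noise in this regime.

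\begin{cor}\label{cor}
Let $t=q$, $k/n\to c\in(0,\infty)$, and let $q=q_n\ne1$ be any sequence in a compact subset of $(0,\infty)$. For $\alpha=q^{1-k}$ and every $f\in C^1(\R)$, all limit laws of $(n/\sigma)(X_f-\E X_f)$ are centered Gaussian, possibly degenerate. For $\alpha=1$ this holds for all such $f$ if and only if $q_n\to1$.
\end{cor}

The main tool is a finite form of the Nekrasov equation \cite{Nek,BGG,DK}, written with a $(q,t)$-version of Kerov's transition measures \cite{Ker}. We evaluate it on the half-line where both of its terms are monotone in $\lambda$. There it can be combined with the Macdonald process \cite{BC} and with the FKG inequality \cite{FKG}. Part (iii) of Theorem~\ref{th:local} follows the idea of Aizenman, Goldstein and Lebowitz \cite{AGL} that bounded fluctuations break translation symmetry. Part (b) of Theorem~\ref{th:clt} uses Newman's approach to associated variables \cite{New}.

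Section~\ref{sec:ens} contains the proof of Theorem~\ref{th:ens} and the Nekrasov equation. In Section~\ref{sec:local} we compare different rectangles and prove Theorem~\ref{th:local}. Section~\ref{sec:fluct} contains the proofs of Theorem~\ref{th:clt} and Corollary~\ref{cor}.

\section{$(q,t)$-Krawtchouk ensemble}\label{sec:ens}

Write $\mathsf a(b)$ and $\mathsf l(b)$ for the arm and the leg of $b\in\lambda$. The evaluation formula \cite[VI (6.11$'$)]{Mac}, applied to both factors in \eqref{eq:mu}, gives
\[
\mu_{n,k}(\lambda)\propto\prod_{b=(i,j)\in\lambda}\xi_b\,
\frac{(1-q^{j-1}t^{n-i+1})(1-t^{i-1}q^{k-j+1})}{(1-q^{\mathsf a(b)}t^{\mathsf l(b)+1})(1-q^{\mathsf a(b)+1}t^{\mathsf l(b)})}.
\]
Grouping the boxes of each row by the value of the leg, we get for any $x$
\[
\prod_{b\in\lambda}(1-xq^{\mathsf a(b)}t^{\mathsf l(b)})=\prod_i(xt^{n-i};q)_{\lambda_i}\prod_{i<r}\frac{(xt^{r-i-1};q)_{\lambda_i-\lambda_r}}{(xt^{r-i};q)_{\lambda_i-\lambda_r}}.
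\]
Use this with $x=t$ and $x=q$, together with $(y;q)_m=(y;q)_\infty/(yq^m;q)_\infty$ and $w_i/w_r=q^{\lambda_i-\lambda_r}t^{r-i}$. This proves \eqref{eq:prod}.

The family of measures has two symmetries. By \eqref{eq:mu}, transposition exchanges $(n,t)$ with $(k,q)$. By \eqref{eq:prod}, the complement of $\lambda$ in the rectangle, rotated by $180^\circ$, has the law \eqref{eq:mu} with $\alpha$ replaced by $1/\xi(n,k)$. This second symmetry inverts the weight $\xi_b$ of each box.

For $b=(i,j)$ put $v_b=(j-1)-\theta(i-1)$ and $\chi_b=q^{v_b}$. Define
\begin{equation}\label{eq:kappa}
\kappa_b(z)=\frac{(1-q)(1-t)\,z\chi_b}{t\,(z+\chi_b)(z+q\chi_b/t)},\qquad\text{so that}\qquad
1+\kappa_b(z)=\frac{(z+q\chi_b)(z+\chi_b/t)}{(z+\chi_b)(z+q\chi_b/t)},
\end{equation}
and
\begin{equation}\label{eq:Y}
Y_\lambda(z)=(z+1)\prod_{b\in\lambda}(1+\kappa_b(z))=(z+t^{-n})\prod_{i=1}^n\frac{z+w_i}{z+w_i/t}.
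\end{equation}
The second expression comes from telescoping along the rows. The function $Y_\lambda$ does not depend on the rectangle, and for $z>0$ it is positive and increasing in $\lambda$. We set
\begin{align*}
A_\lambda(z)&=\frac{\alpha(1+t^nz)(z+q^k)}{t\,Y_\lambda(z)}, & A^0(z)&=\frac{\alpha(t^nz+q^k)}{t},\\
B_\lambda(z)&=Y_\lambda(qz/t), & B^0(z)&=1+qz/t .
\end{align*}
For a function $\Phi$ of the diagram, write $\Delta_b\Phi(\lambda)=\Phi(\lambda+b)-\Phi(\lambda)$.

\begin{lem}\label{lem:nek}
There are positive numbers $U_\lambda(b)$ and $D_\lambda(b)$ such that
\begin{equation}\label{eq:pf}
A_\lambda(z)=A^0(z)+\sum_{b}\frac{U_\lambda(b)\,z}{z+\chi_b},\qquad
B_\lambda(z)=B^0(z)+\sum_{b}\frac{D_\lambda(b)\,z}{z+\chi_b}.
\end{equation}
The first sum runs over the boxes that can be added to $\lambda$ inside the rectangle, and the second over the removable boxes. Moreover $\mu_{n,k}(\lambda)U_\lambda(b)=\mu_{n,k}(\lambda+b)D_{\lambda+b}(b)$. Consequently, for every $\Phi$,
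\begin{equation}\label{eq:sbp}
\E[B_\lambda(z)-A_\lambda(z)]=B^0(z)-A^0(z),\qquad
\Cov\big(B_\lambda(z)-A_\lambda(z),\Phi\big)=\E\sum_b\frac{U_\lambda(b)\,z}{z+\chi_b}\,\Delta_b\Phi .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:Y},
\[
A_\lambda(z)=\alpha t^{n-1}(z+q^k)\prod_r\frac{z+w_r/t}{z+w_r},\qquad
B_\lambda(z)=\Big(\frac{qz}t+t^{-n}\Big)\prod_r\frac{qz+tw_r}{qz+w_r}.
\]
The pole of $A_\lambda$ at $-w_r$ cancels exactly when no box can be added in row $r$. The pole of $B_\lambda$ at $-w_r/q$ cancels exactly when no box can be removed from row $r$. The other poles are simple. Since $A_\lambda$ and $A^0$ have the same value at $0$ and the same leading term at $\infty$, and likewise $B_\lambda$ and $B^0$, we obtain \eqref{eq:pf}.

Let $b$ be addable in row $i$, so that $\chi:=\chi_b=w_i$. Taking residues gives
\[
U_\lambda(b)=\frac{\alpha(1-t)}t(\chi-q^k)\prod_{r\ne i}\frac{w_r-t\chi}{w_r-\chi},\qquad
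D_{\lambda+b}(b)=\frac{1-t}t(1-qt^{n-1}\chi)\prod_{r\ne i}\frac{w_r-q\chi/t}{w_r-q\chi}.
\]
These numbers are positive, because $w_r\le qt\chi$ for $r<i$ and $w_r\ge\chi/t$ for $r>i$.

Now add $b$ in \eqref{eq:prod}, that is, replace $w_i$ by $qw_i$. The factor of the pair $\{i,r\}$ is multiplied by
\[
\frac{(w_r-q\chi)(w_r-t\chi)}{(w_r-\chi)(w_r-q\chi/t)}
\]
if $r>i$, and by $t^{-2}$ times this expression if $r<i$. The one-particle factor is multiplied by $\alpha t^{i-1}q^{\lambda_i}(1-q^k/\chi)/(1-qt^{n-1}\chi)$. Since $t^{-2(i-1)}t^{i-1}q^{\lambda_i}=\chi$, the total ratio is $U_\lambda(b)/D_{\lambda+b}(b)$.

Finally, this detailed balance relation gives $\E[D_\lambda(b)\Phi(\lambda)]=\E[U_\lambda(b)\Phi(\lambda+b)]$, where the coefficients are zero if the move is impossible. Together with \eqref{eq:pf} this yields \eqref{eq:sbp}.
\end{proof}

It remains to prove association. Let $b\neq b'$ both be addable to $\lambda$. By \eqref{eq:Y} and \eqref{eq:pf},
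\[
U_{\lambda+b'}(b)=\frac{U_\lambda(b)}{1+\kappa_{b'}(-\chi_b)},\qquad
D_{\lambda+b+b'}(b)=D_{\lambda+b}(b)\big(1+\kappa_{b'}(-q\chi_b/t)\big).
\]
The ratio $\chi_{b'}/\chi_b$ is either at most $qt$ or at least $1/(qt)$. Hence both values of $\kappa_{b'}$ are negative by \eqref{eq:kappa}. So adding $b'$ increases $U(b)$ and decreases $D(b)$, which means that
\[
\mu_{n,k}(\lambda+b+b')\,\mu_{n,k}(\lambda)\ge\mu_{n,k}(\lambda+b)\,\mu_{n,k}(\lambda+b').
\]
Adding the boxes of $\lambda\setminus\nu$ and of $\nu\setminus\lambda$ to $\lambda\cap\nu$ one at a time, and multiplying these inequalities, we get
$\mu_{n,k}(\lambda\cup\nu)\mu_{n,k}(\lambda\cap\nu)\ge\mu_{n,k}(\lambda)\mu_{n,k}(\nu)$.
The FKG theorem \cite{FKG} states that a measure on a finite distributive lattice with this property is positively associated. In particular $\Cov(\one_b,\one_{b'})\ge0$ for all boxes, and \eqref{eq:var} follows. This proves Theorem~\ref{th:ens}.

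\section{Comparison of rectangles and the bulk limit}\label{sec:local}

Consider the random chain $\varnothing=\lambda^{(0)}\subset\lambda^{(1)}\subset\dots\subset\lambda^{(n)}$ with probability proportional to
\[
P_{(\lambda^{(n)})'}(\alpha,\dots,\alpha q^{k-1};t,q)\prod_{m=1}^nP_{\lambda^{(m)}/\lambda^{(m-1)}}(t^{m-1};q,t).
\]
This is an ascending Macdonald process \cite{BC}, and its weights are nonnegative. The branching rule and the dual Cauchy identity \cite[VI.5, VI.7]{Mac} show that $\lambda^{(m)}$ has law $\mu_{m,k}$. Multiplying the $m$-th variable by $s_m$, we also get
\begin{equation}\label{eq:indep}
\E\prod_ms_m^{|\lambda^{(m)}|-|\lambda^{(m-1)}|}=\prod_{m,j}\frac{1+s_m\xi(m,j)}{1+\xi(m,j)}.
\end{equation}

\begin{lem}\label{lem:key}
For $0\le m<n$ and every box $b=(i,j)$,
\[
\PP\big(b\in\lambda^{(n)}\setminus\lambda^{(m)}\big)\le K\,\xi(m+1,j).
\]
Under $\mu_{n,k}$, every box $b$ of the rectangle satisfies
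\begin{equation}\label{eq:tail}
\PP(b\in\lambda)\le K\xi_b,\qquad \PP(b\notin\lambda)\le K/\xi_b .
\end{equation}
\end{lem}

\begin{proof}
Let $z>0$. The number $A_\lambda(z)$ decreases when either $\lambda$ or $n$ increases, while $B_\lambda(z)$ does not involve $n$. Subtract the first identity in \eqref{eq:sbp} for $m$ rows from the same identity for $n$ rows. (For $m=0$ it holds trivially.) This gives
\begin{equation}\label{eq:meandiff}
\E\big[B_{\lambda^{(n)}}(z)-B_{\lambda^{(m)}}(z)\big]\le\frac\alpha t(t^m-t^n)z\le\alpha t^{m-1}z .
\end{equation}
The random variable on the left is nonnegative. Take $z=\chi_b$. Then $qz/t=q^jt^{-i}=:w$, and the right side of \eqref{eq:meandiff} equals $t^{-i}\xi(m+1,j)$.

Suppose that $b\in\lambda^{(n)}\setminus\lambda^{(m)}$. Then there is a diagram $\nu$ with $\lambda^{(m)}\subset\nu\subset\nu+b\subset\lambda^{(n)}$. Since $\nu+b$ contains the $i\times j$ rectangle,
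\[
Y_{\nu+b}(w)\ge\frac{(w+q^j)(w+t^{-i})}{w+q^jt^{-i}}\ge\frac{t^{-i}}2 .
\]
By \eqref{eq:kappa},
\[
Y_{\nu+b}(w)-Y_\nu(w)=Y_{\nu+b}(w)\,\frac{(1-q)(1-t)}{(1+q)(1+t)}\ge\frac{t^{-i}}K .
\]
Markov's inequality now gives the first claim. The diagram $\lambda^{(i-1)}$ has no box in row $i$, so the choice $m=i-1$ gives the first bound in \eqref{eq:tail}. The second bound follows by complementation.
\end{proof}

For a rectangle $R=[i_0,i_1]\times[j_0,j_1]\subset\Z^2$, let $\lambda^R\subset R$ be the translate of the random diagram \eqref{eq:mu} of this size with fugacity $\xi(i_0,j_0)$. Each box $b\in R$ then has the weight $\xi_b$.

\begin{lem}\label{lem:rect}
If $R\subset R'$, then $\lambda^R$ and $\lambda^{R'}$ can be coupled so that they differ at $b=(i,j)\in R$ with probability at most
\begin{equation}\label{eq:four}
K\big(\xi(i_1+1,j)+\xi(i,j_1+1)+\xi(i_0-1,j)^{-1}+\xi(i,j_0-1)^{-1}\big),
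\end{equation}
and so that the expected number of boxes of $R$ at which they differ is at most $C(q,t)$. This constant is bounded on compact subsets of $(0,1)^2$.
\end{lem}

\begin{proof}
First suppose that $R'$ is obtained from $R$ by increasing $i_1$, and use the chain above. Put $x=\xi(i_1+1,j)$ and $r=i_1+1-i\ge1$, so that $\xi_b=xt^{-r}$. A difference at $b$ means that $b\in\lambda^{R'}$ and $b\notin\lambda^R$. By Lemma~\ref{lem:key} its probability is at most
\[
K\min(x,\,t^r/x)\le K\,t^{r/3}\min(x,1/x)^{1/3}.
\]
As $j$ varies, $x$ runs through a geometric progression with ratio $q$. So the sum over $r$ and $j$ is bounded in terms of $q$ and $t$.

Transposition and complementation give the corresponding statements for the other three sides. We move the four sides one after another and glue the four couplings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
For a fixed box, \eqref{eq:four} tends to zero as $R\uparrow\Z^2$, locally uniformly in $\alpha$. So the finite-dimensional distributions of $\lambda^R$ converge. The limit $\PP_\alpha$ is a measure on diagrams in $\Z^2$, and it is weakly continuous in $\alpha$. The bounds \eqref{eq:tail} pass to the limit, and so does Lemma~\ref{lem:rect}, with $R'=\Z^2$. This proves \eqref{eq:tv}.

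Let $H(u)=\max\{i:(i,i+u)\in\lambda\}$. Then $\eta_u=H(u)-H(u+1)$. Since $\xi(i,i+u)=(qt)^{i+\rho u-\omega}$, the bounds \eqref{eq:tail} give
\[
\PP_\alpha\big(|H(u)+\rho u-\omega|>s\big)\le2K(qt)^{s-1}.
\]
In particular $H(u)$ is finite, and (iv) follows.

To prove (i), choose $\delta\in(0,1/2)$ with $(qt)^{-\delta}\max(q,t)<1$. We may assume that $d$ is large. Let $(i_*,j_*)$ be the point of the Fermi line on one of the given diagonals, and consider the boxes $(i_*+s,j_*+s)$ with $|s|\le\delta d$. They lie in the rectangle. For each of them, each of the four terms in \eqref{eq:tv} is at most $(qt)^{-\delta d}\max(q,t)^d$. Under either measure, with probability at least $1-2K(qt)^{\delta d-1}$, the first of these boxes is in $\lambda$ and the last is not. On this event the boxes determine $H$ on the diagonal. Applying \eqref{eq:tv} to the union of these sets over the $r+1$ diagonals gives (i).

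By construction, if $\lambda$ has law $\PP_\alpha$, then $\{(i,j):(i+i',j+j')\in\lambda\}$ has law $\PP_{\alpha t^{i'}q^{j'}}$. For $(i',j')=(1,1)$ this operation preserves $\eta$ and lowers $\omega$ by $1$. For $(i',j')=(0,1)$ it shifts $\eta$ and lowers $\omega$ by $\rho$. This proves (ii).

For (iii) we recover $\omega$ from $\eta$. Define
\[
\mathsf m(x)=\sum_{i\in\Z}\Big(\frac1{1+(qt)^{x-i}}-\one_{i\le0}\Big).
\]
Then $\mathsf m(x+1)=\mathsf m(x)+1$ and $\min\mathsf m'>0$. Moreover
\[
H(u)-\mathsf m(\omega-\rho u)=\sum_{b=(i,i+u)}(\one_b-p_b).
\]
Let $R_N$ be a rectangle with two opposite corners at bounded distance from the points of the Fermi line on the diagonals $1$ and $N$. By \eqref{eq:tail}, $\E|\one_b-p_b|\le(K+1)\min(\xi_b,1/\xi_b)$. The sum of this bound over the symmetric difference of $R_N$ and the strip $1\le j-i\le N$ is $O(1)$. By Lemma~\ref{lem:rect}, $|\lambda\cap R_N|$ can be coupled with $|\lambda^{R_N}|$ up to an error $O(1)$ in $L^1$. The latter variable has mean $\sum_{b\in R_N}p_b$ and variance $O(N)$. Therefore
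\[
\E\Big|\sum_{u=1}^N\big(H(u)-\mathsf m(\omega-\rho u)\big)\Big|=O(\sqrt N).
\]

The function $\mathsf m(x)-x$ is continuous and periodic, so the limit
\[
M(\omega)=\lim_{N\to\infty}\frac1N\sum_{u=1}^N\big(\mathsf m(\omega-\rho u)+\rho u\big)
\]
exists. It satisfies $M(\omega+1)=M(\omega)+1$. It is strictly increasing, because $\min\mathsf m'>0$. Since $H(u)=H(0)-\eta_0-\dots-\eta_{u-1}$ and $H(0)\in\Z$, we conclude that
\[
\frac1N\sum_{u=1}^N\big(\rho u-\eta_0-\dots-\eta_{u-1}\big)\longrightarrow M(\omega)\pmod 1
\]
in $\QQ_\omega$-probability. For two phases that differ modulo $1$, the limits differ modulo $1$. Passing to a subsequence that converges almost surely under both measures, we see that the measures are mutually singular.
\end{proof}

\section{Fluctuations}\label{sec:fluct}

For a bounded function $g$ put
\[
Z(g)=\sum_bg(v_b/n)\,(\one_b-\E\one_b).
\]
Adding the box $b$ moves one of the $\ell_i$ from $v_b$ to $v_b+1$. It therefore changes $X_f$ by $n^{-1}(f'(v_b/n)+o(1))$, uniformly in $b$. By \eqref{eq:var},
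\begin{equation}\label{eq:red}
\big\|n(X_f-\E X_f)-Z(f')\big\|_{L^2}=o(\sigma),\qquad \|Z(g)\|_{L^2}\le\sigma\max_b|g(v_b/n)| .
\end{equation}
So it is enough to study $Z(g)$, and we may approximate $g$ uniformly. In part (b) we may pass to a subsequence and assume that either $\eps\to0$ or $\eps$ is bounded away from zero. This leaves three cases.

\subsection{The case $n\eps\to\gamma<\infty$}

Here we linearize \eqref{eq:sbp} and derive a differential equation for the characteristic function, in the manner of \cite{Joh,BGG}. Note that $\sigma^2\le nk/4$, and write $N(g)=Z(g)/n$.

Put $T(s)=s-a(s-\zeta(c-\theta))$. The identity $\zeta(c-\theta)=\zeta(c)+\zeta(-\theta)-\gamma\zeta(c)\zeta(-\theta)$ turns \eqref{eq:disc} into
\begin{equation}\label{eq:disc2}
\mathcal D(s)=T(s)^2+4a\big(s-\zeta(-\theta)\big)\big(s-\zeta(c)\big).
\end{equation}
By \eqref{eq:disc}, $\mathcal D$ is negative at $s=a\zeta(c-\theta)/(1+a)$. By \eqref{eq:disc2}, it is positive outside $[\zeta(-\theta),\zeta(c)]$. So its roots $s_0\pm2r_0$ are distinct and lie in this interval. Let $\mathcal R(s)=\sqrt{(s-s_0)^2-4r_0^2}$, with the branch $\mathcal R(s)\sim s$ at infinity. Then $\mathcal D=(1+a)^2\mathcal R^2$.

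Fix $s<\zeta(-\theta)-1$. Put $\gamma_n=n\eps$, $z=\gamma_ns-1$ and $\zeta_b=(1-\chi_b)/\gamma_n$. Then $z+\chi_b=\gamma_n(s-\zeta_b)$, and $\zeta_b=\zeta(v_b/n)+o(1)$ uniformly. By \eqref{eq:kappa}, both $\log(1+\kappa_b(z))$ and $\log(1+\kappa_b(qz/t))$ equal
\[
-\theta n^{-2}\big(f_s'(v_b/n)+o(1)\big),\qquad\text{where}\quad f_s(y)=\frac{1-\gamma s}{s-\zeta(y)} .
\]
The errors are deterministic and uniform in $b$. Hence $A_\lambda(z)/\gamma_n$ and $B_\lambda(z)/\gamma_n$ are negative and bounded. We expand the exponentials in \eqref{eq:Y} around the mean of the exponent and use \eqref{eq:var}. This gives negative constants $\bar A_n,\bar B_n$ such that, with errors $o(1/n)$ in $L^1$,
\begin{equation}\label{eq:lin}
\frac{A_\lambda(z)}{\gamma_n}=\bar A_n\Big(1+\frac\theta nN(f_s')\Big)+o(1/n),\qquad
\frac{B_\lambda(z)}{\gamma_n}=\bar B_n\Big(1-\frac\theta nN(f_s')\Big)+o(1/n).
\end{equation}
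The definition of $A_\lambda$ gives $\bar A_n\bar B_n\to a(s-\zeta(-\theta))(s-\zeta(c))$. The first identity in \eqref{eq:sbp} gives $\bar B_n-\bar A_n\to T(s)$. So by \eqref{eq:disc2},
\[
\bar A_n+\bar B_n\to(1+a)\mathcal R(s),\qquad \bar A_n\to\tfrac12\big((1+a)\mathcal R(s)-T(s)\big).
\]

Consider the positive random measure $\nu_n=\gamma_n^{-2}\sum_bU_\lambda(b)\delta_{\zeta_b}$. By \eqref{eq:pf},
\[
(1-\gamma_ns)\int\frac{\nu_n(dx)}{s-x}=\frac{A^0(z)-A_\lambda(z)}{\gamma_n}\longrightarrow\frac{(1+a)s-a\zeta(c-\theta)-(1+a)\mathcal R(s)}2
\]
in probability, for every $s$ as above. The masses of $\nu_n$ are bounded by a constant, and the supports lie in a fixed compact set. By Stieltjes inversion, $\nu_n$ converges weakly in probability to the measure with density
\[
\frac{(1+a)\,|\mathcal R(x)|}{2\pi(1-\gamma x)}\quad\text{on }[s_0-2r_0,s_0+2r_0].
\]

Let $f$ be a real linear combination of the functions $f_s$, and put $\tilde f=f\circ\zeta^{-1}$. Then $f'(y)=(1-\gamma x)\tilde f'(x)$ at $x=\zeta(y)$. Apply the second identity in \eqref{eq:sbp} to $\Phi=e^{\ii\tau N(f')}$, for which $n\Delta_b\Phi=\ii\tau f'(v_b/n)\Phi+O(1/n)$. Multiplying by $n/\gamma_n$ and using \eqref{eq:lin}, we obtain
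\begin{equation}\label{eq:stein}
\E[N(f_s')\Phi]=\ii\tau\,\frac{1-\gamma s}{2\pi\theta\,\mathcal R(s)}\int_{s_0-2r_0}^{s_0+2r_0}\frac{\tilde f'(x)\,|\mathcal R(x)|}{s-x}\,dx\cdot\E\Phi+o(1),
\end{equation}
locally uniformly in $\tau$.

To compute the integral, write $x=s_0+2r_0\cos\varphi$ and $s=s_0+r_0(w+1/w)$ with $|w|<1$. Then
\[
\frac1{s-x}=\frac1{\mathcal R(s)}\Big(1+2\sum_{l\ge1}w^l\cos l\varphi\Big),\qquad
\frac{2r_0\sin\varphi}{s-x}=2\sum_{l\ge1}w^l\sin l\varphi .
\]
The first expansion says that $(\widehat{f_s})_l=(1-\gamma s)w^l/\mathcal R(s)$. The second shows that the integral in \eqref{eq:stein} equals $2\pi\sum_ll\widehat f_lw^l$. So the coefficient of $\ii\tau\,\E\Phi$ is $\theta^{-1}\sum_ll\,(\widehat{f_s})_l\widehat f_l$. By linearity,
\[
\frac d{d\tau}\E\Phi=-\frac\tau\theta\sum_{l\ge1}l\widehat f_l^{\,2}\cdot\E\Phi+o(1),
\]
which proves part (a) for such $f$.

The functions $f_s'$ span a dense subspace of $C[-\theta,c+1]$. Indeed, a measure that annihilates all of them gives, in the variable $\zeta$, a Stieltjes transform whose derivative vanishes on a half-line, and so the measure is zero. Since $\sum l\widehat f_l^{\,2}\le C\|f'\|_\infty^2$, the bounds \eqref{eq:red} extend the result to all $f\in C^1$.

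\subsection{The case $n\eps\to\infty$, $\eps\to0$}

For $x\in\R$ take $z=q^x>0$. Let $\cA,\cB,\cA^0,\cB^0$ be the values of $A_\lambda,B_\lambda,A^0,B^0$ at $z$, divided by $\sqrt{\alpha z}$. Put $\hat U(b)=U_\lambda(b)/\sqrt{\alpha\chi_b}$ and $h(x)=1/(2\cosh(\eps x/2))$. Then $\int h^2=1/\eps$, and
\begin{equation}\label{eq:h}
\tfrac12e^{-\eps|x|/2}\le h(x)\le e^{-\eps|x|/2}.
\end{equation}
Lemma~\ref{lem:nek} becomes
\begin{equation}\label{eq:sbp2}
\cA-\cA^0=\sum_b\hat U(b)h(x-v_b),\qquad \Cov(\cB-\cA,\Phi)=\E\sum_b\hat U(b)h(x-v_b)\Delta_b\Phi .
\end{equation}
It also gives $\cA\ge\cA^0$ and $\cB\ge\cB^0$, and it allows us to define
\[
J(x)=\E(\cA-\cA^0)=\E(\cB-\cB^0).
\]

By \eqref{eq:pf}, $B_\lambda(z)$ increases and $B_\lambda(z)/z$ decreases in $z>0$. Hence $Y_\lambda(qz/t)/Y_\lambda(z)$ lies between $1$ and $q/t$. Together with \eqref{eq:kappa}, this gives, uniformly in $x$, $\lambda$ and $b$,
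\begin{align}
\cA\cB&=(1+O(\eps))(1+t^nz)(1+q^k/z),\label{eq:AB}\\
\Delta_b(\cB-\cA)&=(1+O(\eps))\,\theta\eps^2h(x-v_b)^2\,(\cA+\cB).\label{eq:incr}
\end{align}

Let $I_n$ be the interval \eqref{eq:I} with $c$ replaced by $k/n$ and $\beta$ by $\beta_n=\log\alpha/(n\eps)$. It is nonempty by assumption, and $nI_n\subset[-\theta n,k]$.

\begin{lem}\label{lem:J}
For large $n$ and all $x\in\R$, we have $J(x)\le Ce^{-\eps\dist(x,nI_n)/2}$. If $y$ is an interior point of $I$, then $\limsup J(ny)\le1$.
\end{lem}

\begin{proof}
Up to bounded factors,
\[
\cB^0\asymp e^{\eps(|x|-n\beta_n)/2},\qquad \cA^0\asymp e^{\eps(|x-k+\theta n|-k-\theta n+n\beta_n)/2}.
\]
So $\max(1,\cA^0,\cB^0)\asymp e^{\eps\dist(x,nI_n)/2}$.

Let $x\in[-\theta n,k]$. Then $\cA\cB\le5$ by \eqref{eq:AB}. Thus $\cA\le5/\cB^0$ and $\cB\le5/\cA^0$, so that $J\le5/\max(\cA^0,\cB^0)$. This proves the bound when $\max(\cA^0,\cB^0)\ge1$.

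Otherwise apply \eqref{eq:sbp2} with $\Phi=\cB-\cA$ and use \eqref{eq:incr}:
\[
\Var(\cB-\cA)\le C\eps^2\,\E(\cA+\cB)^2\le C\eps^2\big(\Var(\cB-\cA)+1+20\big).
\]
So the variance is $O(\eps^2)$, and
\[
J\le\E\sqrt{\cA\cB}+\E|\cB-\cA|\le\E\sqrt{\cA\cB}+|\cB^0-\cA^0|+O(\eps).
\]
The right side is bounded. For $x=ny$ with $y$ interior to $I$, it tends to $1$.

Finally, all $v_b$ lie in $[-\theta n,k]$. So for $x>k$, \eqref{eq:h} and \eqref{eq:sbp2} give $J(x)\le2e^{-\eps(x-k)/2}J(k)$. The case $x<-\theta n$ is the same.
\end{proof}

By \eqref{eq:AB} we have $\cA+\cB\ge2-O(\eps)$ for all $x$. So by \eqref{eq:incr} the function
\[
\cB-\cA-2\theta\eps^2(1-C\eps)\sum_bh(x-v_b)^2\one_b
\]
is increasing in $\lambda$. For $S\subset\R$ let $N_S$ be the number of boxes $b\in\lambda$ with $v_b/n\in S$. Association and \eqref{eq:sbp2} give the basic inequality
\begin{equation}\label{eq:basic}
2\theta\eps^2(1-C\eps)\sum_bh(x-v_b)^2\Cov(\one_b,N_S)\le\sum_{b:\,v_b/n\in S}\E\hat U(b)\,h(x-v_b).
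\end{equation}
Every term on the left is nonnegative. For $S=\R$ the right side is $J(x)$.

\emph{Suppose first that $|I|>0$.} The Fermi line passes through $n|I|/(2\theta)+o(n)$ rows of the rectangle. All but $o(n)$ of these rows contribute $(1+o(1))/\eps$ to $\sigma^2$, and the remaining rows contribute $o(n/\eps)$ in total. Hence
\[
\sigma^2\sim\frac{n|I|}{2\theta\eps}.
\]

Let $S$ be a bounded interval and $S^\delta$ its $\delta$-neighborhood. Integrate \eqref{eq:basic}, written for $N_\R=|\lambda|$, over $x\in nS^\delta$. Since $n\eps\to\infty$, Lemma~\ref{lem:J} gives
\[
2\theta\eps(1-o(1))\Cov(N_S,|\lambda|)\le\int_{nS^\delta}J(x)\,dx\le n\big(|S^\delta\cap I|+o(1)\big).
\]
By association $\Var N_S\le\Cov(N_S,|\lambda|)$. Letting $\delta\to0$, we get
\begin{equation}\label{eq:upper}
\limsup\sigma^{-2}\Var N_S\le|S\cap I|/|I| .
\end{equation}

Next let $S'\subset(-\infty,y]$ and $S\subset[y,\infty)$. For $x\le ny$, the right side of \eqref{eq:basic} is at most $2J(ny)e^{-\eps(ny-x)/2}$, by \eqref{eq:h}. Integrate over $x\le ny$. For each box with $v_b\le ny$, the integral of $h(x-v_b)^2$ is at least $1/(2\eps)$. Therefore
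\begin{equation}\label{eq:cross}
0\le\Cov(N_{S'},N_S)\le C\eps^{-2}=o(\sigma^2).
\end{equation}

Newman's inequality \cite{New} states that associated variables $N_1,\dots,N_r$ with finite variances satisfy
\[
\Big|\E e^{\ii\sum_l\tau_lN_l}-\prod_l\E e^{\ii\tau_lN_l}\Big|\le\sum_{l<l'}|\tau_l\tau_{l'}|\Cov(N_l,N_{l'}).
\]
Partition $[-\theta,c+1]$ into intervals $S_1,\dots,S_r$. The vector with components $(N_{S_l}-\E N_{S_l})/\sigma$ is bounded in $L^2$. By \eqref{eq:cross} and Newman's inequality, each of its limit laws has independent centered components.

The sum of these components is the limit of $(|\lambda|-\E|\lambda|)/\sigma$. It is standard Gaussian, because $|\lambda|$ is distributed as a sum of independent Bernoulli variables and $\sigma\to\infty$. By Cram\'er's decomposition theorem, every component is Gaussian. By \eqref{eq:upper} and Fatou's lemma, the $l$-th variance is at most $|S_l\cap I|/|I|$. The variances add up to $1$ and so do these upper bounds, so equality holds for each $l$.

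Thus $Z(g)/\sigma\to\mathcal N(0,|I|^{-1}\int_Ig^2)$ for every step function $g$. By \eqref{eq:red}, part (b) follows.

\emph{Suppose now that $I=\{y_0\}$.} The Fermi line meets the rectangle, whose sides are much longer than $1/\eps$. So at least $\eps^{-2}/C$ boxes have $|\log\xi_b|\le1$, and $\sigma^2\ge\eps^{-2}/C$. Let $S=\{y:|y-y_0|>\delta\}$. Integrate \eqref{eq:basic}, written for $|\lambda|$, over $|x-ny_0|>n\delta/2$. By Lemma~\ref{lem:J},
\[
\Var N_S\le\Cov(N_S,|\lambda|)\le C\eps^{-2}e^{-n\eps\delta/8}=o(\sigma^2).
\]
By association, the boxes with $v_b/n\in S$ contribute $o(\sigma)$ in $L^2$ to $Z(f'-f'(y_0))$. By \eqref{eq:var}, the other boxes contribute at most $\sigma\sup_{|y-y_0|\le\delta}|f'(y)-f'(y_0)|$. Letting $\delta\to0$, we get
\begin{equation}\label{eq:point}
\big\|Z(f')-f'(y_0)(|\lambda|-\E|\lambda|)\big\|_{L^2}=o(\sigma),
\end{equation}
and part (b) follows again.

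\subsection{The case of $\eps$ bounded away from zero}

Now $(q,t)$ stays in a compact subset of $(0,1)^2$. By \eqref{eq:tail}, the boxes with $|\log\xi_b|>\log^2n$ contribute $o(1)$ in $L^2$ to any sum $\sum g_b(\one_b-\E\one_b)$ with bounded coefficients.

If $I=\{y_0\}$, then $v_b/n\to y_0$ uniformly over the remaining boxes. So \eqref{eq:point} follows from \eqref{eq:var}, and we are done since $\sigma\to\infty$.

Let $|I|>0$, and put $y_i=\beta-2\theta i/n$. The remaining boxes $b=(i,j)$ satisfy $v_b/n=y_i+o(1)$ uniformly. By \eqref{eq:var} we may therefore replace $Z(f')$ by
\[
\sum_{i=1}^ng(y_i)(\lambda_i-\E\lambda_i)
\]
with $g=f'$, and it suffices to treat step functions $g$. For those, the sum is a fixed linear combination of finitely many centered partial sums $\lambda_1+\dots+\lambda_m$.

Realize $\lambda$ as the last term $\lambda^{(n)}$ of the chain of Section~\ref{sec:local}. The first part of the proof of Lemma~\ref{lem:rect} gives
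\[
\E\big|\lambda_1+\dots+\lambda_m-|\lambda^{(m)}|\big|\le C\qquad(1\le m\le n).
\]
So, up to an error $O(1)$ in $L^1$, we may replace each $\lambda_i$ in the sum by $|\lambda^{(i)}|-|\lambda^{(i-1)}|$. By \eqref{eq:indep}, the resulting variable is distributed as a weighted sum of independent centered Bernoulli variables. Its variance is $\sum_ig(y_i)^2V_i$, where $V_i=\sum_{j=1}^kp_{(i,j)}(1-p_{(i,j)})$. By Lindeberg's theorem, it remains to show that $\sigma\to\infty$ and that $\sigma^{-2}\sum_iV_i\delta_{y_i}$ converges to the uniform distribution on $I$.

The $V_i$ are bounded, and $V_i=o(1)$ when $y_i$ stays away from $I$. When $y_i$ stays in a compact subset of the interior of $I$,
\[
V_i=\psi_\eps\big(\theta(i-1)-\eps^{-1}\log\alpha\big)+o(1),\qquad
\psi_\eps(x)=\sum_{j\in\Z}\frac1{4\cosh^2(\eps(x+j)/2)} .
\]
The functions $\psi_\eps$ are $1$-periodic, equicontinuous and bounded below by a positive constant. So the averages of $V_i$ over any two blocks of such rows, of lengths proportional to $n$, differ by $o(1)$. For rational $\theta$ this follows from periodicity, and for irrational $\theta$ from Weyl's equidistribution theorem. Hence $\sigma^2\asymp n$ and the required convergence holds. Theorem~\ref{th:clt} is proved.

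\begin{proof}[Proof of Corollary~\ref{cor}]
After reversing the order of the variables if $q>1$, both measures have the form \eqref{eq:mu}, with $\xi_b=1$ at a corner of the rectangle. Pass to a subsequence on which $q-1$ has constant sign and $n\eps$ has a limit in $[0,\infty]$.

If the limit is finite, the fugacity and $\sigma/n$ have positive limits, and part (a) applies. Suppose that it is infinite. For the first measure $\beta\in\{c,1\}\subset(0,1+c)$, so part (b) applies. For the second measure $\sigma^2\asymp\eps^{-2}$, so part (b) applies when $q_n\to1$.

If $q_n\not\to1$, then for the second measure $\sigma$ is bounded above and below along a subsequence. Take $f(y)=y$. The limit laws of $(|\lambda|-\E|\lambda|)/\sigma$ along this subsequence are carried by lattices. They have variance one, because the fourth moments are bounded. So they are not Gaussian.
\end{proof}

\section*{Conclusion and outlook}

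We have extended the ensemble formula and the central limit theorem of \cite{NNS} to $t=q^\theta$ for every fixed $\theta>0$, and the central limit theorem to every rate of $1-q$, under the hypotheses of Theorem~\ref{th:clt}. For constant $q$ and $t$, the place of the sine process is taken by the circle of processes $\QQ_\omega$.

These processes are random perturbations of Sturmian words. Let $q\to0$ with $\theta$ and $\omega$ fixed, and suppose that the Fermi line avoids $\Z^2$. Then \eqref{eq:tail} shows that $\QQ_\omega$ converges to the point mass at the word $\eta_u=\lfloor\omega-\rho u\rfloor-\lfloor\omega-\rho(u+1)\rfloor$, which is Sturmian for irrational $\theta$.

Our construction gives no closed formula for the correlation functions of $\QQ_\omega$, and it would be interesting to find one for $t\ne q$. We have not identified local limits as $q\to1$. The central limit theorem with $\theta$ depending on $n$ is also not treated here, nor are the symplectic and orthogonal dualities.

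\end{document}
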